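# SIMULTANEOUS POISSON PREDICTION OF OVERDISPERSED OBSERVABLES

Claude

*Autonomous unpublished manuscript*

Bayesian predictive distributions derived from the model of $d$ independent Poisson observables are compared under the Kullback–Leibler loss. The true counts are allowed to come from any compound Poisson process whose total has variance at most $\varphi$ times its mean. For any given lengths of the observation and prediction periods, some prior dominates the Jeffreys prior over this class if and only if $d>1+\varphi$. Some proper prior does so if and only if $d>2(1+\varphi)$. Explicit priors attain both bounds. For $d\ge3$, the shrinkage prior of Komaki (2004) dominates the Jeffreys prior over the whole class if $\varphi\le 2d/5$. Over the processes with negative binomial totals, it does so if and only if $\varphi\le d/2$.

**1. Introduction.** Suppose that events of $d$ kinds are counted, and let $N(t)=(N_1(t),\dots,N_d(t))$ be the counts up to time $t$. We observe $x=N(a)$ and predict $y=N(a+b)-N(a)$, where $a,b>0$. The forecaster treats the coordinates as independent Poisson processes with intensities $\lambda=(\lambda_1,\dots,\lambda_d)$ and uses

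$$p_\pi(y|x)=\frac{\int p(y|\lambda)p(x|\lambda)\,\pi(d\lambda)}{\int p(x|\lambda)\,\pi(d\lambda)}.$$

By a prior we mean any measure $\pi$ on $[0,\infty)^d$ for which the denominator is positive and finite for every $x$. We write $\mu=\sum_i\lambda_i$, and $\tilde z=\sum_i z_i$ for a vector $z$ of counts. The Jeffreys prior is $\pi_{\mathrm J}(\lambda)=\prod_i\lambda_i^{-1/2}$, and $p_{\mathrm J}$ is its predictive distribution.

Real counts are often overdispersed and correlated. We therefore assume about the true process only that its increments are stationary and independent. Then $N$ is a compound Poisson process with a finite Lévy measure $\nu$ on $\{0,1,\dots\}^d\setminus\{0\}$, so events arrive in clusters. Let $S_t=\sum_iN_i(t)$, let $\nu_k$ be the rate of clusters of total size $k$, and put $\mu_\nu=\sum_kk\nu_k$. For $\varphi\ge1$ we consider

$$\mathcal C_\varphi=\Big\{\nu:\ \sum_kk^2\nu_k\le\varphi\mu_\nu<\infty\Big\}.$$

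This is the class on which the index of dispersion $\operatorname{Var}S_t/ES_t$ is at most $\varphi$. The class $\mathcal C_1$ is the independent Poisson model. For $\varphi>1$ it is nonparametric.

The loss is the Kullback–Leibler divergence from the true distribution of $y$ to the predictive distribution. The risk of $p_{\mathrm J}$ is finite on $\mathcal C_\varphi$, because $-\log p_{\mathrm J}(y|x)\le C(1+\tilde x+\tilde y)^2$. The risk of $p_{\mathrm J}$ minus that of $p_\pi$ is

$$\Delta_\pi(\nu)=E_\nu\Big[\log\frac{p_\pi(y|x)}{p_{\mathrm J}(y|x)}\Big].\tag{1}$$

We say that $\pi$ dominates $\pi_{\mathrm J}$ on a class if $\Delta_\pi\ge0$ on the class, with strict inequality somewhere.

The case $\varphi=1$ is well studied. Komaki (2004) showed that $p_{\mathrm J}$ is admissible when $d\le2$. When $d\ge3$, he showed that the prior $\pi_{\mathrm S}(\lambda)=\mu^{1-d/2}\pi_{\mathrm J}(\lambda)$ dominates $\pi_{\mathrm J}$ and gives an admissible predictive distribution. Komaki (2006) found proper dominating priors for $d\ge5$. The theory has been extended to unequal durations [Komaki (2015)], superharmonic priors [Li and Komaki (2022)] and empirical Bayes procedures [Li (2023)]. All these results assume that the Poisson model is true, and their critical dimensions agree with those of the Normal model [Strawderman (1971, 1972)].

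The closest work on a wrong model concerns point estimation. Tsui (1984, 1986) showed that estimators of the type of Clevenson and Zidek (1975) keep their advantage, under normalized squared error, for negative binomial and other mixed Poisson distributions. Hamura and Kubokawa (2020) studied shrinkage in correctly specified negative multinomial models. It does not seem to have been asked how much overdispersion the predictive domination can bear. The question is suggested by the proof in Komaki (2004), in which the comparison of $\pi_{\mathrm S}$ with $\pi_{\mathrm J}$ involves only the totals $\tilde x$ and $\tilde y$. We find that the familiar thresholds $2$ and $4$ for $d$ are the values at $\varphi=1$ of $1+\varphi$ and $2(1+\varphi)$.

In Section 2 we construct priors that dominate $\pi_{\mathrm J}$ on $\mathcal C_\varphi$ when $d>1+\varphi$. In Section 3 we give a converse, valid for arbitrary priors at each fixed $(a,b)$, and obtain the two critical dimensions. In Section 4 we study $\pi_{\mathrm S}$ itself. In Section 5 we interpret the thresholds and discuss the assumptions.

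**2. A class of priors dominating the Jeffreys prior.** Throughout, $B=d/2$ and $\lambda^z=\prod_i\lambda_i^{z_i}$. For every prior we have

$$\frac{p_\pi(y|x)}{p_{\mathrm J}(y|x)}=\frac{F_{a+b}(x+y)}{F_a(x)},\qquad F_t(z)=\frac{t^{\tilde z+B}\int e^{-t\mu}\lambda^z\,\pi(d\lambda)}{\prod_i\Gamma(z_i+1/2)}.\tag{2}$$

We consider the priors

$$\pi_{M,\alpha}(\lambda)=(M+\mu)^{-\alpha}\,\pi_{\mathrm J}(\lambda),\qquad M\ge0,\ \alpha>0,\tag{3}$$

where $\alpha<B$ is required if $M=0$. For $M>0$ the prior is proper if and only if $\alpha>B$. For these priors $F_t(z)=G_t(\tilde z)$, where

$$G_t(n)=\frac{t^{n+B}}{\Gamma(n+B)}\int_0^\infty e^{-t\mu}\mu^{n+B-1}(M+\mu)^{-\alpha}\,d\mu.\tag{4}$$

Put $r_t(n)=1-G_t(n+1)/G_t(n)$ and $\ell_t(n)=-\log\{1-r_t(n)\}$.

THEOREM 1. *For $\pi=\pi_{M,\alpha}$ and $\nu\in\mathcal C_\varphi$, we have $\Delta_\pi(\nu)=\int_a^{a+b}D_t\,dt/t$, where*

$$D_t=E[(S_t+B)r_t(S_t)]-t\sum_k\nu_k\,E\Big[\sum_{j=0}^{k-1}\ell_t(S_t+j)\Big].\tag{5}$$

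PROOF. From (4), $\partial_t\log G_t(n)=(n+B)r_t(n)/t$. By definition, $\log G_t(n)-\log G_t(n+1)=\ell_t(n)$. By Lemma 1 below, both quantities are bounded uniformly in $n$ and $t\in[a,a+b]$. Dynkin's formula for the process $S_t$ therefore gives $t\,(d/dt)E[\log G_t(S_t)]=D_t$. The result follows from (1) and (2). □

LEMMA 1. *Let $m_t(n)=n+B+tM$. Then $r_t(n)$ is positive and nonincreasing in $n$, and $m_t(n)r_t(n)$ is nondecreasing in $n$ and at most $\alpha$.*

Lemma 1 is proved in the Appendix. Its conclusion resembles the condition of Baranchik (1970) for the Normal model.

THEOREM 2. *Let $0<\alpha\le d-1-\varphi$, $M>0$ and $aM\ge 2(\alpha+\varphi)-d/2$. Then $\Delta_{\pi_{M,\alpha}}(\nu)>0$ for every $\nu\in\mathcal C_\varphi$ and every $b>0$. The condition on $M$ holds whenever $M\ge 3d/(2a)$.*

PROOF. Fix $t\ge a$, drop the subscript $t$, and put $\zeta(n)=m(n)r(n)$. We have $m(n)\ge n+2(\alpha+\varphi)$. By Lemma 1, $r(n)-r(n+1)\le r(n)/m(n)$. Hence, for $0\le j<k$,

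$$r(n+j)-r(n+k)\le(k-j)\frac{r(n)}{m(n)},$$

$$\ell(n+j)-r(n+j)\le\frac{r(n)^2}{2\{1-r(n)\}}\le\frac{\alpha\,r(n)}{2\{m(n)-\alpha\}}.$$

Summing over $j$ gives

$$\sum_{j=0}^{k-1}\ell(n+j)\le k\,r(n+k)+\frac{k(k+1+\alpha)}2\,\frac{\zeta(n)}{\{m(n)-\alpha\}^2}.$$

Moreover, $\sum_k\nu_kk(k+1+\alpha)/2\le\mu_\nu(\varphi+1+\alpha)/2\le B\mu_\nu$. We insert these bounds in (5) and use (6) and (7) of Lemma 2 below, in that order:

$$\begin{aligned}D_t&\ge B\,E[r(S)]-B\,t\mu_\nu E\Big[\frac{\zeta(S)}{\{m(S)-\alpha\}^2}\Big]\\&\ge B\,E\Big[\zeta(S)\Big\{\frac1{m(S)}-\frac{S}{\{m(S)-\alpha-\varphi\}^2}\Big\}\Big].\end{aligned}$$

Since $\{m(S)-\alpha-\varphi\}^2>m(S)\{m(S)-2\alpha-2\varphi\}\ge m(S)S$, we obtain $D_t>0$. □

LEMMA 2. *Let $\nu\in\mathcal C_\varphi$ and $S=S_t$. For $f\ge0$,*

$$E[Sf(S)]=t\sum_kk\nu_kE[f(S+k)].\tag{6}$$

*If $\zeta\ge0$ is nondecreasing and $q\ge0$ is convex and nonincreasing on $[1,\infty)$, then*

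$$t\mu_\nu E[\zeta(S)q(S+\varphi)]\le E[S\zeta(S)q(S)],\tag{7}$$

*where $Sq(S)$ is read as $0$ when $S=0$.*

Lemma 2 is proved in the Appendix.

Robustness of this kind is compatible with admissibility when the model is correct.

THEOREM 3. *Let $d\ge3$, $\alpha=d/2-1$ and $M\ge3d/(2a)$. The predictive distribution based on $\pi_{M,\alpha}$ is admissible in the independent Poisson model, and $\pi_{M,\alpha}$ dominates $\pi_{\mathrm J}$ on $\mathcal C_{d/2}$.*

The domination is a case of Theorem 2. Admissibility is proved in the Appendix.

For example, suppose that the coordinates of a compound Poisson process are marginally Poisson, with pairwise correlations at most $\varrho\ge0$. Then $\nu\in\mathcal C_{1+(d-1)\varrho}$, so Theorem 3 covers all correlations up to $(d-2)/(2d-2)$.

**3. The critical dimensions.** We now show that the restriction $\alpha\le d-1-\varphi$ in Theorem 2 cannot be avoided by choosing a prior of another form. No smoothness or symmetry of the prior is assumed, and the prior may depend on $a$, $b$ and $\varphi$.

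THEOREM 4. *Fix $a,b>0$ and $\varphi\ge1$. If a prior $\pi$ dominates $\pi_{\mathrm J}$ on $\mathcal C_\varphi$, then $d>1+\varphi$ and*

$$\int(1+\mu)^{d/2-1-\varphi}\,\pi(d\lambda)=\infty.\tag{8}$$

Theorem 4 is proved in the Appendix. The exponent in (8) is sharp: for the prior of Theorem 2 with $\alpha=d-1-\varphi$, any smaller exponent makes the integral finite.

COROLLARY 1. *Fix $a,b>0$ and $\varphi\ge1$.*

(i) *A prior dominating $\pi_{\mathrm J}$ on $\mathcal C_\varphi$ exists if and only if $d>1+\varphi$.*

(ii) *A proper prior dominating $\pi_{\mathrm J}$ on $\mathcal C_\varphi$ exists if and only if $d>2(1+\varphi)$.*

PROOF. For sufficiency, use Theorem 2 with $\alpha=d-1-\varphi$. This prior is proper when $d>2(1+\varphi)$. For necessity, use Theorem 4. When $d\le2(1+\varphi)$, the integrand of (8) is at most $1$, so $\pi$ is improper. □

For $\varphi=1$, part (ii) shows that the proper priors of Komaki (2006) have no counterpart when $d\le4$.

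By (8), a prior with $\pi(\mu\le L)=O(L)$ as $L\to\infty$ cannot dominate $\pi_{\mathrm J}$ on $\mathcal C_\varphi$ when $\varphi>d/2$. All the admissible priors in Theorem 3 of Komaki (2004) satisfy this growth condition, as does the prior in our Theorem 3.

**4. The shrinkage prior $\pi_{\mathrm S}$.** Let $d\ge3$ and $c=d/2-1$, so that $\pi_{\mathrm S}=\pi_{0,c}$. Unlike the priors of Theorem 2, this prior involves no scale that has to be matched to $a$. Put

$$\psi(u)=\sum_k\nu_k(1-e^{-ku}),$$

so that $E[e^{-uS_t}]=e^{-t\psi(u)}$. Let $\mathcal G$ be the class of $\nu$ with finite $\mu_\nu$ for which

$$\psi(u)=\mu_\nu\int\frac{\log\{1+\theta(1-e^{-u})\}}{\theta}\,\Pi(d\theta)$$

for a probability measure $\Pi$ on $[0,\infty)$. At $\theta=0$ the integrand is read as $1-e^{-u}$. The index of dispersion is then $1+\int\theta\,\Pi(d\theta)$.

Equivalently, $S_1$ is a Poisson mixture whose mixing distribution is a generalized gamma convolution with finite mean. This covers negative binomial, Poisson–inverse Gaussian and Poisson–lognormal distributions and their independent sums [Thorin (1977) and Bondesson (1992)].

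THEOREM 5. *Let $d\ge3$ and $a,b>0$.*

(i) *$\Delta_{\pi_{\mathrm S}}(\nu)>0$ for every $\nu\in\mathcal C_{2d/5}$.*

(ii) *$\Delta_{\pi_{\mathrm S}}(\nu)>0$ for every $\nu\in\mathcal G\cap\mathcal C_{d/2}$.*

(iii) *If $\nu\ne0$ has a finite index of dispersion greater than $d/2$, then $\Delta_{\pi_{\mathrm S}}(L\nu)<0$ for all sufficiently large $L$.*

PROOF. Here $r_t(n)=c/(n+B)$ and

$$\ell_t(n)=\log\frac{n+B}{n+1}=\int_0^\infty e^{-nu}(e^{-u}-e^{-Bu})\frac{du}u.$$

If $\nu=0$, then $D_t=c>0$, so assume $\nu\ne0$. Put

$$\chi(u)=\frac{1-e^{-cu}}{e^u-1}=e^{-Bu/2}\,\frac{\sinh(cu/2)}{\sinh(u/2)}.$$

Formula (5) becomes

$$D_t=c-\int_0^\infty t\psi(u)e^{-t\psi(u)}\chi(u)\frac{du}u.\tag{9}$$

Since $\int_0^\infty t\psi'e^{-t\psi}du=1-e^{-t\psi(\infty)}$, we also have

$$D_t=ce^{-t\psi(\infty)}+t\int_0^\infty e^{-t\psi(u)}\Big\{c\psi'(u)-\frac{\psi(u)\chi(u)}u\Big\}du.\tag{10}$$

(i) Let $\varphi=2d/5$, so that $B=5\varphi/4$. By Lemma 3 below, the integral in (9) does not decrease when $t\psi(u)$ is replaced by $t_0(1-e^{-\varphi u})$ for a suitable $t_0>0$. Because $\sinh v/v$ is increasing and at least $1$, we have $\chi(u)\le c(1-e^{-Bu})/(Bu)$.

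Let $Z$, $U_1$ and $U_2$ be independent, with $Z$ Poisson with mean $t_0$ and $U_1,U_2$ uniform on $(0,1)$. The integral in (9) is at most

$$c\,t_0\int_0^\infty\varphi\,E\big[e^{-\varphi u(Z+U_1+5U_2/4)}\big]du=c\,t_0\,E\Big[\frac1{Z+U_1+5U_2/4}\Big].$$

This is less than $c$ by Lemma 4 below.

(ii) We show that the expression in braces in (10) is nonnegative. Put $s=1-e^{-u}$, $v=cu$ and $P=1/(1+\theta s)$, where $\theta$ has distribution $\Pi$. Then

$$\frac{\log(1+\theta s)}{\theta s}=\omega(P),\qquad\omega(p)=\int_0^1\frac{p\,d\xi}{\xi+(1-\xi)p},$$

and the expression in braces equals

$$c\mu_\nu e^{-u}\Big\{E[P]-\frac{1-e^{-v}}v\,E[\omega(P)]\Big\}.$$

The function $\omega$ is concave, and $\omega(p)/p$ is decreasing. Since $E[\theta]\le c$ and $s\le u$, Jensen's inequality gives $E[P]\ge1/(1+v)$. Therefore

$$\frac{E[\omega(P)]}{E[P]}\le\frac{\omega(E[P])}{E[P]}\le\frac{(1+v)\log(1+v)}v\le1+\frac v2\le\frac v{1-e^{-v}}.$$

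Hence $D_t\ge ce^{-t\psi(\infty)}>0$.

(iii) Let $\varphi$ be the index of dispersion of $\nu$. As $u\to0$,

$$\psi'=\mu_\nu\{1-\varphi u+o(u)\},\qquad\frac\psi u=\mu_\nu\Big\{1-\frac{\varphi u}2+o(u)\Big\},\qquad\chi=c\Big\{1-\frac{Bu}2+o(u)\Big\}.$$

The expression in braces in (10) is thus $c\mu_\nu(B-\varphi)u/2+o(u)$. It is integrable on $(0,\infty)$, so Laplace's method gives

$$D_t=\frac{c(B-\varphi)}{2t\mu_\nu}+o(t^{-1})\qquad\text{as }t\to\infty.$$

Replacing $\nu$ by $L\nu$ amounts to replacing $t$ by $Lt$ in (9), and the claim follows. □

LEMMA 3. *Let $\nu\in\mathcal C_\varphi$, $\nu\ne0$, $t>0$ and $\psi_0(u)=1-e^{-\varphi u}$. There is $t_0>0$ such that $t\psi e^{-t\psi}\le t_0\psi_0e^{-t_0\psi_0}$ on $(0,\infty)$.*

LEMMA 4. *If $Z$ is Poisson with mean $t>0$, $U_1$ and $U_2$ are uniform on $(0,1)$, and the three are independent, then $tE[(Z+U_1+5U_2/4)^{-1}]<1$.*

Both lemmas are proved in the Appendix.

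By (ii) and (iii), $\pi_{\mathrm S}$ dominates $\pi_{\mathrm J}$ on $\mathcal G\cap\mathcal C_\varphi$ if and only if $\varphi\le d/2$. The same is true on the subclass with negative binomial totals.

The restriction to $\mathcal G$ in (ii) cannot simply be dropped. Let $d\ge4$ be even, and let every cluster have size $B$. The expression in braces in (10) is then

$$\frac{c\,\psi(u)e^{-Bu/2}}u\Big\{\frac{Bu/2}{\sinh(Bu/2)}-\frac{\sinh(cu/2)}{c\sinh(u/2)}\Big\}.$$

This is negative and of exact order $u^2$ near $0$, so $D_t<0$ for large $t$. The shift $M$ in Theorem 3 removes this defect.

**5. Some asymptotic properties and discussion.**

5.1. *An interpretation of the thresholds.* The calculation in this subsection is formal and is not used in the proofs. Write a prior as $g(\mu)^{1+\varphi}\pi_{\mathrm J}$, and let the true total have a large mean $\mu$ and index of dispersion $\varphi$. A second-order expansion gives

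$$\Delta_\pi\approx-\Big(\frac1a-\frac1{a+b}\Big)\frac{(1+\varphi)^2}{2g(\mu)}\Big\{\mu g''(\mu)+\frac d{1+\varphi}\,g'(\mu)\Big\}.$$

Up to a constant factor, the operator in braces generates the squared Bessel process of dimension $2d/(1+\varphi)$. Corollary 1 says that the usual thresholds $2$ and $4$ apply to this dimension instead of $d$. In the sum $1+\varphi$, the first term comes from the variance that the forecaster assumes and the second from the true variance.

In the Normal model with a misspecified variance, the same expansion yields a multiple of the ordinary Laplacian, so the threshold for the existence of a dominating prior does not move.

5.2. *Relation to previous work and scope.* The link between inadmissibility and transience goes back to Brown (1971), and to Johnstone (1984) for Poisson estimation. Under a wrong model, the Bayesian predictive distribution need not minimize the average risk, so the usual argument of Blyth (1951) does not give Theorem 4. We use a differential inequality instead. Our generating functions express the intertwining of birth–death and squared Bessel semigroups studied by Miclo and Patie (2019). Theorem 1 extends the representation of the predictive risk as an integral over time in Komaki (2004).

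Our comparisons are among Bayesian predictive distributions of the Poisson model, or equivalently among its Bayes codes. A forecaster who models the clusters may do much better than any of them.

Infinite divisibility matters. Suppose that we predict one observation from one independent copy, and that the total equals $0$ with probability $\varphi/k$ and $k$ otherwise. Its index of dispersion is $\varphi$. By (2), the expected gain of $\pi_{\mathrm S}$ over $\pi_{\mathrm J}$ is $-c\varphi(\log k)/k+O(1/k)$. This is negative for large $k$, whatever $d\ge3$ may be.

The proof of Theorem 4 uses clusters that are spread over several coordinates. For priors whose ratio to $\pi_{\mathrm J}$ is a function of $\mu$, only the law of the total matters, so the theorem then also holds for the subclass with independent coordinates. We have not proved this for general priors. We have also not determined the exact threshold for $\pi_{\mathrm S}$ on the full class, which lies between $2d/5$ and $d/2$.

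## APPENDIX

Proofs of the lemmas and of Theorems 3 and 4.

PROOF OF LEMMA 1. If $M=0$, then $r_t(n)=\alpha/(n+B)$ and the claims are clear. Let $M>0$, and put $A=tM$, $m=m_t(n)$ and $r=r_t(n)$. Writing $(M+\mu)^{-\alpha}$ as a Laplace transform shows that, as a function of $n$,

$$G_t(n)\propto\int_0^\infty u^{\alpha-1}e^{-Au}(1+u)^{-(n+B)}\,du.$$

Let $u$ have density proportional to the integrand, and put $V=u/(1+u)$. Then

$$r=E[V],\qquad r-r_t(n+1)=\frac{\operatorname{Var}V}{1-r}\ge0.$$

Integration by parts gives $E[uh'(u)]=E[h(u)\{(n+B)V+Au-\alpha\}]$ for $h=1$ and for $h=V$. The first choice yields $\alpha=E[(n+B)V+Au]\ge mr$. Since $u-V$ is increasing in $u$, the second yields

$$r(1-r)-\operatorname{Var}V=E[V(1-V)]=\operatorname{Cov}\{V,(n+B)V+Au\}\ge m\operatorname{Var}V.$$

Thus $r-r_t(n+1)\le r/(m+1)$, that is, $(m+1)r_t(n+1)\ge mr$. □

PROOF OF LEMMA 2. Write $S=\sum_kkZ_k$, where the $Z_k$ are independent Poisson variables with means $t\nu_k$. Then $E[Z_kf(S)]=t\nu_kE[f(S+k)]$, which gives (6).

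For (7), assume $\mu_\nu>0$ and apply (6) with $f=\zeta q$. We have $\zeta(S+k)\ge\zeta(S)$. The distribution $k\nu_k/\mu_\nu$ has mean at most $\varphi$, so Jensen's inequality gives $\sum_kk\nu_kq(S+k)\ge\mu_\nu q(S+\varphi)$. □

PROOF OF LEMMA 3. Let $Y$ have distribution $k\nu_k/\mu_\nu$, and put $P=e^{-uY}$ and $\omega_1(p)=\int_0^1p^\xi d\xi$. Then $\psi'(u)=\mu_\nu E[P]$ and $\psi(u)=\mu_\nu uE[\omega_1(P)]$. The function $\omega_1$ is concave, $\omega_1(p)/p$ is decreasing, and $E[P]\ge e^{-\varphi u}$. Hence

$$\frac{\psi(u)}{u\psi'(u)}\le\frac{\omega_1(e^{-\varphi u})}{e^{-\varphi u}}=\frac{\psi_0(u)}{u\psi_0'(u)},$$

so $\psi/\psi_0$ is nondecreasing.

Let $u_0$ solve $t\psi(u_0)=1$, with $u_0=\infty$ if there is no solution. Choose $t_0$ so that $t_0\psi_0(u_0)=t\psi(u_0)$. Then $t\psi\le t_0\psi_0\le1$ for $u<u_0$, and $1\le t_0\psi_0\le t\psi$ for $u>u_0$. The claim follows because $ve^{-v}$ increases on $[0,1]$ and decreases afterwards. □

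PROOF OF LEMMA 4. Put $\xi=U_1+5U_2/4$ and $f(k)=E[1/(k+\xi)]$. Direct integration gives

$$f(0)=\tfrac95\log\tfrac94-\log\tfrac54<1.24,\qquad f(1)=\tfrac{13}5\log\tfrac{13}4-\tfrac85\log2-\tfrac95\log\tfrac94<\tfrac12.$$

The variable $\xi$ is symmetric about $9/8$, lies in $[0,9/4]$ and has variance $41/192$. For $k\ge2$ this implies

$$f(k)\le\frac1{k+9/8}\Big\{1+\frac{41}{192\,k(k+9/4)}\Big\},$$

and hence

$$1-(k+1)f(k)\ge\frac1{k+9/8}\Big\{\frac18-\frac{41(k+1)}{192\,k(k+9/4)}\Big\}.$$

The right-hand side is positive for all $k\ge2$ and exceeds $0.015$ at $k=2$. Therefore

$$e^t\{1-tE[f(Z)]\}=1+\sum_{k\ge0}\frac{t^{k+1}}{(k+1)!}\{1-(k+1)f(k)\}\ge1-0.24\,t+0.0025\,t^3.$$

The last polynomial is smallest at $t=\sqrt{32}$, where it exceeds $0.09$. □

PROOF OF THEOREM 3. We use Blyth's method in the form of Brown and Hwang (1982). The prior induces on $\mu$ a density proportional to $k(\mu)=\{\mu/(M+\mu)\}^{c}\le1$, where $c=d/2-1$. Multiply the prior by $h_l^2(\mu)$, where $h_l(\mu)=\min\{1,(1-\log\mu/\log l)_+\}$. The resulting priors are proper, and finite risk functions are continuous by Theorem 2 of Komaki (2004). It therefore suffices to show that the excess Bayes risk under these priors tends to $0$ as $l\to\infty$.

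For a Poisson count $n$ with mean $t\mu$, let $m_l(n)$ be the marginal under $kh_l^2$. Let $E_l$ and $E_\infty$ denote posterior expectations under $kh_l^2$ and $k$, and put $\hat\mu_l=E_l[\mu]$ and $\hat\mu=E_\infty[\mu]$. The derivation of (18)–(22) in Komaki (2004) applies to any such prior on $\mu$. Up to a constant factor, it expresses the excess Bayes risk as

$$\int_a^{a+b}\sum_nm_l(n)\Big\{\hat\mu-\hat\mu_l+\hat\mu_l\log\frac{\hat\mu_l}{\hat\mu}\Big\}dt\le\int_a^{a+b}\sum_nm_l(n)\frac{(\hat\mu_l-\hat\mu)^2}{\hat\mu}\,dt.$$

Put $j(\mu)=\mu k'/k=cM/(M+\mu)$. Integration by parts gives

$$t\hat\mu=n+1+E_\infty[j],\qquad t\hat\mu_l=n+1+E_l[j]+2E_l[\mu h_l'/h_l].$$

The last summand is therefore at most

$$\frac{2m_l(n)}{t(n+1)}\Big\{(E_l[j]-E_\infty[j])^2+4E_l[(\mu h_l'/h_l)^2]\Big\}.$$

The Poisson expectation of $1/(n+1)$ is at most $1/(t\mu)$. Hence the second term, summed over $n$, is at most $8t^{-2}\int\mu h_l'^2d\mu=8/(t^2\log l)$.

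The first term tends to $0$ for each $(t,n)$. It is bounded by $(8/t)\int e^{-t\mu}\{(t\mu)^n/n!\}\,j^2d\mu$, whose sum over $n$ is $(8/t)\int j^2d\mu<\infty$. Dominated convergence completes the proof. □

PROOF OF THEOREM 4. Suppose that $\pi$ dominates $\pi_{\mathrm J}$ on $\mathcal C_\varphi$. Then $F_{a+b}$ is not constant. Put

$$\rho=\frac a{a+b},\qquad\tau=\frac1a-\frac1{a+b},\qquad\alpha_*=d-1-\varphi.$$

Constants $C$ may depend on $\pi$, $a$, $b$, $d$, $\varphi$ and the auxiliary quantities chosen below, but not on the variables $z$, $k$, $\mu$, $v$ and $L$. We write $D(\cdot,\cdot)$ for the Kullback–Leibler divergence.

*Step 1: Reduction to the total.* The prior gives positive mass to some cube $[\varepsilon,1/\varepsilon]^d$. Also, $e^{-b\mu}\lambda^z\le\prod_iz_i!/b^{z_i}$. Hence, by (2),

$$\log F_a(z)\ge-C(1+\tilde z)^2,\qquad|\log F_{a+b}(z)|\le C(1+\tilde z)^2.$$

These bounds justify the averaging below.

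For $\mu\ge0$ and $0\le\gamma\le(\varphi-1)/2$, let the total be the compound Poisson process with

$$E[(1-\sigma)^{S_t}]=\exp\Big\{-\frac{t\mu\sigma}{1+\gamma\sigma}\Big\}.\tag{11}$$

Its clusters have geometric sizes, its mean is $t\mu$, and its index of dispersion is $1+2\gamma$. Assign each event independently to coordinate $i$ with probability $w_i$. The resulting process belongs to $\mathcal C_\varphi$.

Now give $w$ the Dirichlet$(1/2,\dots,1/2)$ distribution. Given $S_t=k$, the vector $N(t)$ then has the Dirichlet–multinomial distribution, which we denote by $Q_k$. Put

$$H(k)=\sum_zQ_k(z)\log F_{a+b}(z),\qquad H_0(k)=\sum_zQ_k(z)\log F_a(z).$$

Then $|H(k)|\le C(1+k)^2$. Averaging $\Delta_\pi\ge0$ over $w$ gives, for every process (11),

$$E[H(S_{a+b})]\ge E[H_0(S_a)].\tag{12}$$

Put $\theta=(a+b)\sigma$. For real $\beta$, define $K_k^\beta$ by

$$\sum_nK_k^\beta(n)(1-\sigma)^n=(1-\sigma)^k(1+\tau\theta)^{-(k+\beta)}.$$

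When $k+\beta>0$, this is the law of $k$ plus a negative binomial variable with shape $k+\beta$ and success probability $\rho$. Otherwise it is a signed sequence with geometric decay.

Under $p_{\mathrm J}(y|x)$, the total $\tilde x+\tilde y$ has law $K^B_{\tilde x}$. Given $\tilde y$, the vector $y$ is drawn from a Pólya urn. In particular, if $x$ has law $Q_k$, then $x+y$ given $\tilde y$ has law $Q_{k+\tilde y}$.

Let $K$ be any probability distribution on $\{k,k+1,\dots\}$ with finite variance, and write $KH=\sum_nK(n)H(n)$. Apply Jensen's inequality to the identity $F_a(x)=\sum_yp_{\mathrm J}(y|x)F_{a+b}(x+y)$, using the distribution $K(k+\tilde y)\,p_{\mathrm J}(y|x,\tilde y)$. Averaging over $x\sim Q_k$ gives

$$H_0(k)\ge KH-D(K,K_k^B).\tag{13}$$

For $k=0$ and $K=K_0^B$ the inequality is strict, because $F_{a+b}$ is not constant.

*Step 2: A family of linear inequalities.* For $s,t\ge0$ and real $\beta$, define $q(n)$ by

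$$\sum_nq(n)(1-\sigma)^n=(1+t\theta)^{-\beta}\exp\Big\{-\frac{\mu\theta}{1+(s+t)\theta}\Big\}.\tag{14}$$

Put $u_\beta(s,t;\mu)=\sum_nq(n)H(n)$ and $U(\mu)=u_\beta(0,0;\mu)$. When $t=0$, the value of $\beta$ is irrelevant. Composing generating functions shows that, under (11),

$$E[H(S_{a+b})]=u_\beta\Big(\frac\gamma{a+b},0;\mu\Big),\qquad E[K^\beta_{S_a}H]=u_\beta\Big(\frac\gamma a,\tau;\mu\Big).$$

Let $\kappa\ge0$ and $\beta=B-\kappa$. Let $Y$ be negative binomial with shape $n=k+\beta>1$ and success probability $\rho$. Consider the divergence from its law to the law with shape $n+\kappa'$, as a function of $\kappa'\ge0$. This function and its first derivative vanish at $0$. Its second derivative is

$$E\Big[\sum_{j<Y}(n+\kappa'+j)^{-2}\Big]\le E\Big[\frac1{n-1}-\frac1{n+Y-1}\Big]=\frac{1-\rho}{n-1}.$$

Thus $D(K_k^\beta,K_k^B)\le\kappa^2(1-\rho)/\{2(k+\beta-1)\}$. By (13), for every $k\ge0$,

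$$H_0(k)\ge K_k^\beta H-\frac{\kappa^2(1-\rho)}{2(k+\varphi)}-\frac{C_\kappa}{(k+\varphi+1)^2}.$$

The finitely many $k$ with $k+\beta\le1$ are covered by enlarging $C_\kappa$. For $\kappa=0$, (13) allows us to take $C_0=0$.

Inequality (7) gives $E[(S_a+\varphi)^{-1}]\le1/(a\mu)$. It also gives

$$a\mu E[(S_a+\varphi+1)^{-2}]\le E[(S_a+1)^{-1}]\le\frac\varphi{a\mu}.$$

Since $(1-\rho)/a=\tau$, it follows from (12) that

$$u_\beta\Big(\frac\gamma{a+b},0;\mu\Big)-u_\beta\Big(\frac\gamma a,\tau;\mu\Big)\ge-\frac{\tau\kappa^2}{2\mu}-\frac{C_\kappa}{\mu^2},\tag{15}$$

with a new constant $C_\kappa$ and again $C_0=0$.

For $\gamma=0$, (12) and (13) give more precisely

$$\delta(\mu):=U(\mu)-u_B(0,\tau;\mu)\ge e^{-a\mu}\{H_0(0)-K_0^BH\}>0.$$

Hence $J(L)=\int_0^L\delta(\mu)\mu^{B-1}d\mu$ is positive and increasing.

*Step 3: A growth bound.* Let $\Phi(v)$ be the expectation of $U(\mu)$ when $\mu$ is gamma distributed with shape $B$ and scale $v$. It is the expectation of $H$ under the generating function $(1+v\theta)^{-B}$. By (14), the corresponding expectation of $u_B(0,\tau;\mu)$ is $\Phi(v+\tau)$. Hence

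$$\Phi(v)-\Phi(v+\tau)=E[\delta(\mu)]\ge\frac{J(v)}{e\,\Gamma(B)v^B}.$$

For a bound in the other direction, take $\gamma=0$ and give $\mu$ the gamma distribution with shape $B$ and scale $v+\tau$. In (13), let $K$ be the law of $k$ plus a negative binomial variable with shape $k+B$ and success probability

$$\rho'=\frac{1+a(v+\tau)}{1+(a+b)v}=\rho+O(v^{-1}).$$

This kernel maps the law of $S_a$ to the law with generating function $(1+v\theta)^{-B}$. Moreover, $D(K,K_k^B)\le C(k+B)v^{-2}$ for large $v$, and $E[S_a]=O(v)$. Thus (12) and (13) give $\Phi(v+\tau)\ge\Phi(v)-C/v$.

We conclude that $J(v)\le Cv^{B-1}$ for large $v$. In particular $d\ge2$, and

$$R(L):=\sup_{v\ge L}v^{1-B}J(v),\qquad L\ge1,$$

is finite and nonincreasing.

*Step 4: Expansions.* For bounded $s$ and $t$, the function (14) is analytic in $1-\sigma$ on a fixed disc of radius greater than $1$. By Cauchy's estimates, $u_\beta$ is smooth and can be differentiated termwise. With $\mathcal A_\beta=\mu\,\partial_\mu^2+\beta\,\partial_\mu$, we obtain from (14)

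$$\partial_su_\beta=\mathcal A_0u_\beta,\qquad\partial_tu_\beta(0,t;\cdot)=\mathcal A_\beta u_\beta(0,t;\cdot).$$

The exponential factor in (14) is a probability generating function with second moment $O((1+\mu)^2)$. The coefficients of the other factor decay geometrically. Hence $|u_\beta(s,t;\mu)|\le C(1+\mu)^2$ for bounded $s$ and $t$.

Let $\mathcal D$ be the set of smooth functions with compact support in $(1,2)$. For $L\ge1$, write

$$\langle g,u\rangle_L=\int_0^\infty g(\mu)u(L\mu)\,d\mu,\qquad I_g(L)=\langle g',U\rangle_L.$$

For $g\in\mathcal D$, we have $\langle g,\mathcal A_\beta u\rangle_L=L^{-1}\langle\mathcal A_\beta^*g,u\rangle_L$. Here $\mathcal A_\beta^*g=\{(\mu g)'-\beta g\}'$ is the derivative of an element of $\mathcal D$.

Apply Taylor's formula first in $s$ and then in $t$, and move all derivatives onto $g$, including those in the remainders. For every integer $n\ge2$ we get

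$$\begin{aligned}\langle g,u_\beta(s,t;\cdot)\rangle_L={}&\langle g,U\rangle_L+L^{-1}\langle s\mathcal A_0^*g+t\mathcal A_\beta^*g,U\rangle_L\\&+\sum_{j=2}^{n-1}L^{-j}I_{g_j}(L)+O(L^{2-n}),\end{aligned}\tag{16}$$

where the $g_j\in\mathcal D$ are polynomials in $(s,t)$ and do not depend on $L$.

We next control $I_g$ by $R$. For $g\in\mathcal D$, put

$$g^\sharp(\mu)=\mu^{B-1}\int_\mu^\infty g(v)v^{-B}dv.$$

Since $\mathcal A_Bu=\mu^{1-B}(\mu^Bu')'$, two integrations by parts give $L\langle g^\sharp,\mathcal A_Bu\rangle_L=-\langle g',u\rangle_L$ for $u$ smooth on $[0,\infty)$. By (16) applied to $g'$,

$$\begin{aligned}L\langle g^\sharp,\delta\rangle_L&=\int_0^\tau\langle g',u_B(0,t;\cdot)\rangle_L\,dt\\&=\tau I_g(L)+\sum_{j=1}^{n-1}L^{-j}I_{g_j}(L)+O(L^{2-n}),\end{aligned}\tag{17}$$

with new functions $g_j\in\mathcal D$.

The function $g^\sharp$ vanishes for $\mu\ge2$ and satisfies $|g^\sharp|\le C\mu^{B-1}$. The left-hand side of (17) is therefore at most $CL^{1-B}J(2L)\le CR(L)$ in absolute value. We know that $I_g=O(L^2)$ for all $g\in\mathcal D$. If $I_g=O(R(L)+L^{-p})$ for all $g\in\mathcal D$, then (17) gives the same statement with $p+1$ in place of $p$. By induction,

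$$I_g(L)=O\{R(L)+L^{-p}\}\qquad\text{for every }g\in\mathcal D\text{ and every }p.\tag{18}$$

*Step 5: A differential inequality.* Fix $f\in\mathcal D$ with $f\ge0$ and $\int f(\mu)\,d\mu/\mu=1$, and put

$$\eta(L)=I_f(L)=-L\int f(\mu)U'(L\mu)\,d\mu.$$

By (18), $\eta$ is bounded. Fix $p>B$ and write $\epsilon(L)=R(L)/L+L^{-p}$. This function is nonincreasing and is $O(1/L)$.

The function $f^\sharp$ is nonnegative and is a positive multiple of $\mu^{B-1}$ on $(0,1]$. Hence (17) and (18) give

$$L^{1-B}J(L)\le C_1\eta(L)+C\epsilon(L)\tag{19}$$

for some $C_1>0$.

Differentiating $\eta$ shows that $\langle\mathcal A_\beta^*f,U\rangle_L=(1-\beta)\eta(L)-L\eta'(L)$. Take $\gamma=(\varphi-1)/2$ in (15), apply $L\langle f,\cdot\rangle_L$ to both sides, and use (16) and (18). Since $\gamma/a-\gamma/(a+b)=\gamma\tau$, we obtain

$$-\tau\{(1+\gamma)(\eta-L\eta')-(B-\kappa)\eta\}\ge-\frac{\tau\kappa^2}2-C\epsilon(L)-\frac{C_\kappa}L.$$

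After the constants are renamed, this reads

$$(1+\varphi)L\eta'(L)\ge(2\kappa-\alpha_*)\eta(L)-\kappa^2-C\epsilon(L)-\frac{C_\kappa}L,\qquad C_0=0.\tag{20}$$

Suppose that $\kappa\ge0$ and $2\kappa>\alpha_*$. Put $\vartheta=(2\kappa-\alpha_*)/(1+\varphi)$ and $\eta_0=\kappa^2/(2\kappa-\alpha_*)$. Then (20) gives

$$\{L^{-\vartheta}(\eta-\eta_0)\}'\ge-CL^{-\vartheta-2}.$$

Since $\eta$ is bounded, integration from $L$ to $\infty$ yields

$$\eta(L)\le\frac{\kappa^2}{2\kappa-\alpha_*}+\frac CL.\tag{21}$$

*Step 6: The case $\varphi\ge d-1$ is impossible.* The preceding steps use only that $\Delta_\pi\ge0$ on $\mathcal C_\varphi$ and that $F_{a+b}$ is not constant. The classes $\mathcal C_\varphi$ are nested and $d\ge2$, so we may assume $\varphi=d-1$. Then $\alpha_*=0$.

Since (21) holds for every $\kappa>0$, we have $\limsup_{L\to\infty}\eta(L)\le0$. With $\kappa=0$, (20) gives $\eta'(L)\ge-C\{R(L)L^{-2}+L^{-p-1}\}$. Integrating from $L$ to $\infty$, and using that $R$ is nonincreasing, we get $\eta(L)\le C\epsilon(L)$.

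By (19), $L^{1-B}J(L)\le C\epsilon(L)$. Taking the supremum over $[L,\infty)$ gives

$$R(L)\le C\{R(L)/L+L^{-p}\}.$$

Hence $R(L)=O(L^{-p})$. This contradicts $R(L)\ge J(1)L^{1-B}$, because $p>B$. Therefore $d>1+\varphi$.

*Step 7: Proof of* (8). Now $\alpha_*>0$, and (21) with $\kappa=\alpha_*$ gives $\eta(L)\le\alpha_*+C/L$. The function $W(L)=\int U(L\mu)f(\mu)\,d\mu/\mu$ satisfies $LW'(L)=-\eta(L)$. Hence $W(L)\ge-\alpha_*\log L-C$ for $L\ge1$, and

$$\int_0^\infty e^{W(L)}L^{\alpha_*-1}dL=\infty.\tag{22}$$

Let $\mathrm{Po}(k;v)$ denote the Poisson probability of $k$ with mean $v$. By (2) and the multinomial theorem,

$$\bar F(k):=\sum_zQ_k(z)F_{a+b}(z)=\frac{C\,k!}{\Gamma(k+B)}\int\mathrm{Po}(k;(a+b)\mu)\,\pi(d\lambda).$$

Jensen's inequality gives

$$e^{W(L)}\le\int\sum_k\mathrm{Po}(k;(a+b)L\mu)\,\bar F(k)f(\mu)\frac{d\mu}\mu.$$

Inserting this in (22) and integrating over $L$, we find that $\sum_k\bar F(k)\Gamma(k+\alpha_*)/k!=\infty$. Equivalently,

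$$\int\sum_k\mathrm{Po}(k;(a+b)\mu)\frac{\Gamma(k+\alpha_*)}{\Gamma(k+B)}\,\pi(d\lambda)=\infty.$$

The ratio of gamma functions is at most $C(1+k)^{\alpha_*-B}$, so the inner sum is at most $C(1+\mu)^{\alpha_*-B}$. Since $\alpha_*-B=d/2-1-\varphi$, this proves (8). □
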